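# A Short Proof of the Large-Sample Theorem for Dynamic Treatment Regimes in Infinite-Horizon Settings

Claude

*Autonomous unpublished manuscript*

## Summary

Ertefaie (2014) estimates an optimal infinite-horizon treatment regime by minimizing a non-convex, non-differentiable function of temporal difference residuals. The main theorem of that paper states that the estimator is root-$n$ consistent and asymptotically normal. We prove both conclusions using only the law of large numbers, the central limit theorem and dominated convergence. The proof rests on two properties of one patient's contribution to the estimating function: it is Lipschitz, and it is exactly affine near the true parameter when the optimal treatment is unique. The theorem is false as printed. We make four corrections, show by counterexample that each is needed, and give an explicit and sharp bound for its condition that the discount factor be small enough.

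*Some key words:* Action-value function; Asymptotic normality; Estimating equation; Temporal difference residual.

## 1. Introduction

A dynamic treatment regime is a rule that selects a treatment at each visit from what is then known about the patient. Murphy (2003) and Robins (2004) showed how to estimate the best regime when the number of visits is fixed. For chronic diseases, where there is no last visit, Ertefaie (2014) models the optimal action-value function linearly and minimizes a quadratic form in an estimating function, extending the greedy gradient Q-learning criterion of Maei et al. (2010).

The goal of this manuscript is an elementary proof of Theorem 1 of Ertefaie (2014). The original proof works with the objective function. It derives a quadratic lower bound for the population objective, bounds a modulus of continuity for the empirical one, and applies a rate theorem of van der Vaart & Wellner (1996). It then splits a localized objective into five terms and appeals to the epi-convergence results of Geyer (1994). We work with the estimating function and need none of these steps. Consistency and the rate come together from the triangle inequality, and normality comes from comparing the estimator with one other point. Ertefaie & Strawderman (2018) published a later version of the work. We have not examined the proof given there, and our corrections concern only the arXiv version.

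General theorems for non-smooth estimating equations offer another route. Theorem 5.21 of van der Vaart (1998) relies on Donsker theory and a square-integrable Lipschitz constant, and it presupposes a consistent approximate root. Pakes & Pollard (1989, Theorem 3.3) and Newey & McFadden (1994, Theorem 7.2) require consistency and stochastic equicontinuity to be verified separately. The last two works are the closest to ours in method. Although we invoke none of their theorems, we borrow two ideas. Comparison with the root of the linearized equation is the device of Pakes and Pollard. Part II of our lemma is a piecewise linear instance of the dominated convergence argument of Newey & McFadden (1994, Theorem 7.3).

The population equation is known in reinforcement learning as the projected Bellman equation. Conditions under which the feature covariance dominates the discounted term appear in Melo et al. (2008) and Lim & Lee (2025), and our bound on the discount factor is of this kind. Li et al. (2023) use local linearity of the mean equation under a unique greedy action. With continuous states the mean need not be locally linear, so we use this property one trajectory at a time. Mehta & Meyn (2026) exhibit multiple solutions, both with a single feature and with a correctly specified model. The example in Section 4.3 uses the same mechanism as their single-feature example.

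Section 2 sets out the model. Section 3 states the theorem and compares it with the printed version. Section 4 gives the counterexamples, and Section 5 concludes. The assumptions are collected in the Appendix. The whole proof is in Sections S1 and S2 of the supplementary materials, which follow the Appendix.

## 2. Constructing the optimal regime

### 2.1. Data structure

We observe $n$ independent copies of a trajectory $(S_0,A_0,\ldots,A_{T-1},S_T)$, where $T$ is fixed. In state $s$ the treatment belongs to a finite set $\mathcal A_s$, and every maximum over $a$ is taken over this set. The reward $R_{t+1}$ is a known function of $(S_t,A_t,S_{t+1})$. Death is an absorbing state with one dummy treatment, zero reward and zero features.

We write $\mathbb P_n$ for the average over trajectories and $\sum_t$ for the sum over $t=0,\ldots,T-1$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

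### 2.2. Preliminaries

For a discount factor $\gamma\in(0,1)$, the optimal action-value function satisfies the Bellman equation

$$
Q^*(s,a)=\mathbb E\Big\{R_{t+1}+\gamma\max_{a'}Q^*(S_{t+1},a')\;\Big|\;S_t=s,\,A_t=a\Big\}. \tag{1}
$$

The model is $Q^*(s,a)=\theta_0^\top\varphi(s,a)$, with known features $\varphi(s,a)\in\mathbb R^p$. Let $\pi^*(s)=\arg\max_a\theta_0^\top\varphi(s,a)$ and $\varphi_t=\varphi(S_t,A_t)$. When the optimal treatment is unique, let $\varphi^*_{t+1}=\varphi\{S_{t+1},\pi^*(S_{t+1})\}$.

### 2.3. The estimating equation

The temporal difference residual and the estimating function are

$$
\delta_{t+1}(\theta)=R_{t+1}+\gamma\max_a\theta^\top\varphi(S_{t+1},a)-\theta^\top\varphi_t,
\qquad
\hat D(\theta)=\mathbb P_n\sum_t\delta_{t+1}(\theta)\varphi_t .
$$

Put $D(\theta)=\mathbb E\hat D(\theta)$. By (1) and the Markov property, $\delta_{t+1}(\theta_0)$ has mean zero given the history through $(S_t,A_t)$. Hence $D(\theta_0)=0$.

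## 3. Calculation

The estimator minimizes, exactly or approximately,

$$
\hat M(\theta)=\hat D(\theta)^\top\hat W^{-1}\hat D(\theta),\qquad \hat W=\mathbb P_n\sum_t\varphi_t\varphi_t^\top .
$$

The matrix $\hat W$ is invertible with probability tending to one, and $\hat M$ may be defined arbitrarily otherwise. Let $W=\mathbb E\hat W$, let $\lambda$ be its smallest eigenvalue, and define

$$
\Sigma=\operatorname{var}\Big\{\sum_t\delta_{t+1}(\theta_0)\varphi_t\Big\},\qquad
L=\sum_t\|\varphi_t\|\max_a\|\varphi(S_{t+1},a)\|,\qquad
\gamma_0=\frac{\lambda}{\mathbb EL}.
$$

The threshold $\gamma_0\in(0,\infty]$ depends only on the features and the law of the trajectory. Under A.8, define also

$$
C=\mathbb E\sum_t\varphi^*_{t+1}\varphi_t^\top,\qquad H=W-\gamma C^\top .
$$

In that case A.7 says exactly that $H$ is invertible.

**Theorem 1 (Consistency and asymptotic normality).** *Assume A.1–7. Let $\hat\theta$ be any sequence of estimators with $\hat M(\hat\theta)\le\hat M(\theta_0)+\epsilon_n$, where $0\le\epsilon_n=o_p(1)$.*

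*I. If $\gamma<\gamma_0$, then*

$$
\|\hat\theta-\theta_0\|=O_p\big(n^{-1/2}+\epsilon_n^{1/2}\big). \tag{2}
$$

*Thus $\hat\theta$ is consistent, and $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ when $\epsilon_n=O_p(n^{-1})$.*

*II. Under A.8, for every $\gamma\in(0,1)$ there is a constant $r_0\in(0,\infty]$, with $r_0=\infty$ if $\gamma<\gamma_0$, such that (2) holds whenever $\operatorname{pr}(\|\hat\theta-\theta_0\|\le r_0)\to1$. If in addition*

$$
\hat M(\hat\theta)\le\inf_{\theta\in U}\hat M(\theta)+o_p(n^{-1}) \tag{3}
$$

*for some fixed neighbourhood $U$ of $\theta_0$, such as $U=\mathbb R^p$, then*

$$
\sqrt n(\hat\theta-\theta_0)=H^{-1}\sqrt n\,\hat D(\theta_0)+o_p(1)\to_d N(0,\Gamma^\top\Sigma\Gamma),
\qquad \Gamma=(W-\gamma C)^{-1}. \tag{4}
$$

*Proof.* See Sections S1 and S2. ∎

The estimator defined by Ertefaie (2014) is a global minimizer of $\hat M$, so it has $\epsilon_n=0$ and satisfies (3). For $\gamma<\gamma_0$ it is therefore root-$n$ consistent, and under A.8 asymptotically normal, with no compactness or identification assumption. Theorem 1 departs from the printed statement in four places.

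(a) *The tolerance.* The printed statement asks only that $\epsilon_n=o_p(1)$. This suffices for consistency in Part I, but not for the root-$n$ rate or for normality (Section 4.2).

(b) *Large discount factors.* The printed Part II does not restrict $\gamma$, although the last step of its proof takes $\gamma$ small. Theorem 1 covers both readings. For large $\gamma$ a finite $r_0$ is unavoidable, because a global minimizer can be inconsistent (Section 4.3).

(c) *The variance.* The printed matrix is

$$
\Gamma_{\rm pr}=(I-\gamma W^{-1}C)^\top\big(W+\gamma^2CW^{-1}C^\top-2\gamma C^\top\big)^{-1},
$$

which has misplaced transposes and can give the wrong variance (Section 4.4). The first factor should be $I-\gamma W^{-1}C^\top$, and $2C^\top$ should be $C+C^\top$. The product is then $W^{-1}H(H^\top W^{-1}H)^{-1}=\Gamma$.

(d) *The moment condition.* The printed A.5 has $\varphi(S_t,a)$ where the original proof uses $\varphi(S_{t+1},a)$. We follow that proof, weakening its sum over treatments to a maximum. With the printed index the theorem fails (Section 4.5).

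Changes (a) and (b) exclude only estimators for which the corresponding conclusion is false. As shown at the end of Section S2, every root-$n$ consistent sequence meets our conditions for that rate, and every sequence with the expansion (4) satisfies (3).

## 4. Counterexamples

This section justifies (a)–(d). It is not used in the proof.

### 4.1. Generative model

Take $T=1$ and treatments $\{0,1\}$, assigned independently of the state. The states are $S_t=\xi_t$, where the $\xi_t$ are independent symmetric signs unaffected by treatment. Given numbers $q(1)>q(0)$, set

$$
R_{t+1}=q(A_t)-\gamma q(1)+\xi_{t+1}.
$$

Treatment 1 is uniquely optimal and earns $(1-\gamma)q(1)$ per period on average. Hence $Q^*(s,a)=q(a)$. For any correctly specified features, $\delta_1(\theta_0)=\xi_1$ and $\Sigma=W$.

### 4.2. The tolerance

Let $q(a)=a$, $\operatorname{pr}(A_0=1)=1/2$ and $\varphi(s,a)=(1-a,a)^\top$. Then A.1–8 hold for every $\gamma$, with

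$$
\theta_0=(0,1)^\top,\qquad W=\Sigma=\tfrac12I,\qquad C=\tfrac12\begin{pmatrix}0&0\\1&1\end{pmatrix}.
$$

For fixed $u\ne0$, the sequence $\hat\theta=\theta_0+n^{-1/4}u$ has $\hat M(\hat\theta)=O_p(n^{-1/2})$, because $\hat D$ has a bounded Lipschitz constant and $\hat D(\theta_0)=O_p(n^{-1/2})$. It meets the printed hypothesis but is not root-$n$ consistent.

The sequence $\hat\theta=\theta_0$ has $\epsilon_n=0$ and a degenerate limit. No bound on $\epsilon_n$ can therefore replace (3).

### 4.3. A second root

Let $q(a)=\varphi(s,a)=1+2a$ and $\operatorname{pr}(A_0=1)=1/4$. Then $\theta_0=1$, $W=3$, $C=\mathbb EL=9/2$ and $\gamma_0=2/3$. Take any $\gamma\in(2/3,1)$, so that A.1–8 hold. For $\theta\le0$,

$$
\hat D(\theta)=\mathbb P_n(R_1\varphi_0)-(\hat W-\gamma\,\mathbb P_n\varphi_0)\theta .
$$

The zero of this affine function converges in probability to

$$
\frac{3-9\gamma/2}{3-3\gamma/2}=\frac{2-3\gamma}{2-\gamma}<0 .
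$$

With probability tending to one it is negative, and hence is an exact root of $\hat D$ and a global minimizer of $\hat M$. This minimizer is inconsistent and recommends the worse treatment. The example also shows that $\gamma_0$ cannot be replaced by $c\gamma_0$ for any constant $c>1$.

### 4.4. The variance

Return to the model of Section 4.2, and let $\bar R(a)$ be the sample mean reward under treatment $a$. Once both treatments have been observed, $\hat D$ has a unique root, with first coordinate

$$
\hat\theta^{(1)}=\bar R(0)+\frac{\gamma}{1-\gamma}\max\{\bar R(0),\bar R(1)\}.
$$

The maximum equals $\bar R(1)$ with probability tending to one. The asymptotic variance is thus $2+2\gamma^2/(1-\gamma)^2$, in agreement with (4). However,

$$
\Gamma_{\rm pr}=2\begin{pmatrix}1&-\gamma\\0&1-\gamma\end{pmatrix}\begin{pmatrix}1&-2\gamma\\0&1-2\gamma+2\gamma^2\end{pmatrix}^{-1}
$$

has first column $(2,0)^\top$. It gives the variance 2, which is too small for every $\gamma\in(0,1)$.

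### 4.5. The moment condition

In the model of Section 4.2, enlarge the state to $S_t=(\xi_t,X_t)$. The $X_t$ are independent of each other and of everything else, $X_0$ is standard normal, and each later $X_t$ is the cube of a standard Cauchy variable. Use the features $\varphi(s,a)=\{(1-a)x,\,a\}^\top$. Then $\theta_0=(0,1)^\top$, $W=\Sigma=I/2$ and $C=\operatorname{diag}(0,1/2)$. All the printed assumptions hold, since the printed A.5 involves only $S_0$, but $\mathbb EL=\infty$.

Because $\operatorname{pr}(X_1>n^2)$ is of order $n^{-2/3}$, with probability tending to one the patients with $A_0=1$ include one with $X_1>n^2$ and one with $X_1<-n^2$. On this event the second coordinate of $\hat D(\theta)$ satisfies, for all $\theta$,

$$
\mathbb P_n\big[A_0\{R_1+\gamma\max(\theta^{(1)}X_1,\theta^{(2)})-\theta^{(2)}\}\big]\ \ge\ \gamma n|\theta^{(1)}|-1-2|\theta^{(2)}| .
$$

The printed hypothesis gives $\hat D(\hat\theta)=o_p(1)$ by (7) below, which does not use $L$. If $\hat\theta$ is consistent, it follows that $\hat\theta^{(1)}=O_p(n^{-1})$. So no sequence meeting the hypothesis has the asserted non-singular normal limit.

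## 5. Discussion

Non-convexity and non-differentiability make $\hat M$ hard to minimize, but they have little effect on the large-sample argument. When the discount factor is small, the linear part of the estimating function dominates the maximum on all of $\mathbb R^p$. When the optimal treatment is unique, the only patients who contribute a nonlinear term near $\theta_0$ are those close to a tie, and their weight vanishes as the neighbourhood shrinks. No rate for this decay is needed, so there is no margin condition.

Part I allows ties and does not use A.7. As in Ertefaie (2014), inference in the presence of ties is left aside.

## Appendix: Assumptions

The numbering is that of Ertefaie (2014). The causal assumptions made there are needed to interpret $\pi^*$ and play no part in Theorem 1.

- **A.1** Given the past, the law of $S_{t+1}$ depends only on $(S_t,A_t)$, and that of $A_t$ only on $S_t$.
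- **A.2** The transition law does not depend on $t$.
- **A.3** Every treatment in $\mathcal A_s$ has positive probability in state $s$.
- **A.4** $Q^*(s,a)=\theta_0^\top\varphi(s,a)$.
- **A.5** $\mathbb EL<\infty$, and the matrices $W$ and $\Sigma$ are finite.
- **A.6** $W$ is non-singular.
- **A.7** The matrix $\mathbb E\sum_t\big[\gamma I\{|\pi^*(S_{t+1})|=1\}\varphi^*_{t+1}-\varphi_t\big]\varphi_t^\top$ is non-singular.
- **A.8** Almost surely, $\pi^*(S_{t+1})$ is a single treatment for $t=0,\ldots,T-1$.

Finiteness of $W$ and $\Sigma$ is implicit in the original statement. If rewards are bounded, so is $\delta_{t+1}(\theta_0)$, and $\Sigma$ is finite whenever $W$ is. Assumptions A.1–4 enter the proof only through $D(\theta_0)=0$.

---

## Supplementary materials

## S1. Lemma

**Lemma 1.** *Under A.5 the following bounds hold, with $o_p(1)$ terms that do not depend on $b$.*

*I. For all $b\in\mathbb R^p$,*

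$$
\|\hat D(\theta_0+b)-\hat D(\theta_0)+Wb\|\le\{\gamma\,\mathbb EL+o_p(1)\}\|b\| .
$$

*II. Under A.8, for every $\eta>0$ there is an $r>0$ such that, for all $\|b\|\le r$,*

$$
\|\hat D(\theta_0+b)-\hat D(\theta_0)+Hb\|\le\{\eta+o_p(1)\}\|b\| .
$$

*Proof.* Part I. For one trajectory put

$$
g(b)=\sum_t\varphi_t\Big\{\max_a(\theta_0+b)^\top\varphi(S_{t+1},a)-\max_a\theta_0^\top\varphi(S_{t+1},a)\Big\}.
$$

By the definition of $\hat D$,

$$
\hat D(\theta_0+b)-\hat D(\theta_0)=-\hat Wb+\gamma\,\mathbb P_n g(b). \tag{5}
$$

A maximum changes by at most the largest change in its arguments, so $\|g(b)\|\le L\|b\|$. The norm in Part I is therefore at most $(\|\hat W-W\|+\gamma\,\mathbb P_nL)\|b\|$, and the law of large numbers applies.

Part II. Let $G=\sum_t\varphi_t\varphi_{t+1}^{*\top}$, so that $\|G\|\le L$ and $H=W-\gamma\,\mathbb EG$. Consider the finitely many vectors $u=\varphi^*_{t+1}-\varphi(S_{t+1},a)$ with $0\le t<T$ and $a\ne\pi^*(S_{t+1})$. By A.8 each has $\theta_0^\top u>0$, so

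$$
\rho=\min_u\frac{\theta_0^\top u}{\|u\|}>0
$$

almost surely, where an empty minimum is $\infty$.

If $\|b\|\le\rho$, then $(\theta_0+b)^\top u\ge0$ for every $u$. All the maxima in $g(b)$ are then attained at $\pi^*(S_{t+1})$, and $g(b)=Gb$. Consequently

$$
\|g(b)-Gb\|\le2L\,I(\rho<r)\,\|b\|\qquad(\|b\|\le r).
$$

By (5), the norm in Part II is at most

$$
\big[\,\|\hat W-\gamma\,\mathbb P_nG-H\|+2\,\mathbb P_n\{L\,I(\rho<r)\}\,\big]\,\|b\| .
$$

For fixed $r$, the bracket converges in probability to $2\,\mathbb E\{L\,I(\rho<r)\}$ by the law of large numbers. By dominated convergence, this limit is below $\eta$ when $r$ is small. ∎

## S2. Proof of Theorem 1

Since $D(\theta_0)=0$, the central limit theorem gives $\sqrt n\,\hat D(\theta_0)\to_dN(0,\Sigma)$. Since $\hat W\to_pW$ and $W$ is positive definite, there are constants $c_1,c_2>0$ such that, with probability tending to one,

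$$
c_1\|\hat D(\theta)\|^2\le\hat M(\theta)\le c_2\|\hat D(\theta)\|^2\qquad\text{for all }\theta. \tag{6}
$$

The hypothesis $\hat M(\hat\theta)\le\hat M(\theta_0)+\epsilon_n$ therefore implies

$$
\|\hat D(\hat\theta)\|+\|\hat D(\theta_0)\|=O_p\big(n^{-1/2}+\epsilon_n^{1/2}\big). \tag{7}
$$

**Part I (Consistency).** As $\|Wb\|\ge\lambda\|b\|$, Lemma 1(I) and the triangle inequality give

$$
\{\lambda-\gamma\,\mathbb EL-o_p(1)\}\,\|\hat\theta-\theta_0\|\le\|\hat D(\hat\theta)\|+\|\hat D(\theta_0)\| .
$$

The constant $\lambda-\gamma\,\mathbb EL$ is positive when $\gamma<\gamma_0$, so (7) yields (2). ∎

**Part II (Asymptotic normality).** If $\gamma<\gamma_0$, take $r_0=\infty$ and use Part I. Otherwise put $\sigma=1/\|H^{-1}\|$, and let $r_0$ be the radius in Lemma 1(II) for $\eta=\sigma/2$. As $\|Hb\|\ge\sigma\|b\|$, on the event $\|\hat\theta-\theta_0\|\le r_0$ we have

$$
\{\sigma/2-o_p(1)\}\,\|\hat\theta-\theta_0\|\le\|\hat D(\hat\theta)\|+\|\hat D(\theta_0)\| ,
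$$

and (7) again yields (2).

Now assume (3). Since $\theta_0\in U$, we may take $\epsilon_n=o_p(n^{-1})$, so $\hat\theta=\theta_0+O_p(n^{-1/2})$. Because $\eta$ in Lemma 1(II) is arbitrary, every random sequence $\theta_n=\theta_0+O_p(n^{-1/2})$ satisfies

$$
\hat D(\theta_n)=\hat D(\theta_0)-H(\theta_n-\theta_0)+o_p(n^{-1/2}). \tag{8}
$$

At $\tilde\theta=\theta_0+H^{-1}\hat D(\theta_0)$ this reads $\hat D(\tilde\theta)=o_p(n^{-1/2})$. The point $\tilde\theta$ lies in $U$ with probability tending to one, so (3) and (6) give $\hat D(\hat\theta)=o_p(n^{-1/2})$ as well. Taking $\theta_n=\hat\theta$ in (8), we obtain

$$
H\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\hat D(\theta_0)+o_p(1).
$$

Since $H^{-1}=\Gamma^\top$, this proves (4). ∎

**Remark 1.** The converses stated in Section 3 follow from the same bounds. If $\hat\theta$ is root-$n$ consistent, it lies within $r_0$ of $\theta_0$ with probability tending to one, and Lemma 1(I) and (6) give $\hat M(\hat\theta)=O_p(n^{-1})$. If it has the expansion (4), then (8) and (6) give $\hat M(\hat\theta)=o_p(n^{-1})$, which implies (3).

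## S3. The effect of the discount factor

The next two remarks are not needed for Theorem 1. They connect it with other conditions that may be used when $\gamma\ge\gamma_0$.

**Remark 2.** Suppose that $\hat\theta$ takes values in a compact set $\Theta$ in which $\theta_0$ is the only zero of $D$. Then the requirement involving $r_0$ holds automatically.

Indeed, $D$ is Lipschitz, and $\hat D$ is Lipschitz with constant $\|\hat W\|+\mathbb P_nL=O_p(1)$. The law of large numbers on arbitrarily fine finite nets gives $\sup_\Theta\|\hat D-D\|=o_p(1)$. By (7), $D(\hat\theta)=o_p(1)$. On $\Theta$, the function $\|D\|$ is bounded away from zero outside each open neighbourhood of $\theta_0$, so $\hat\theta\to_p\theta_0$.

**Remark 3.** When ties are allowed, the original proof uses smallness of $\gamma$ to ensure that $H(b)\ne0$ for all $b\neq0$, where

$$
H(b)=Wb-\gamma\,\mathbb EG(b),\qquad G(b)=\sum_t\varphi_t\max_{a\in\pi^*(S_{t+1})}b^\top\varphi(S_{t+1},a).
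$$

With this condition in place of A.7 and A.8, the rate assertion of Part II still holds.

To see this, define $\rho$ using all differences $u=\varphi(S_{t+1},a^*)-\varphi(S_{t+1},a)$ with $a^*\in\pi^*(S_{t+1})$ and $a\notin\pi^*(S_{t+1})$. Then $\rho>0$, and $g(b)=G(b)$ for $\|b\|\le\rho$. The map $G(\cdot)$ is positively homogeneous and $L$-Lipschitz. The net argument on the unit sphere thus gives $\|\mathbb P_nG(b)-\mathbb EG(b)\|\le o_p(1)\|b\|$ uniformly in $b$. Lemma 1(II) follows as before, with $H(b)$ in place of $Hb$. The proof of (2) then applies with $\sigma=\min_{\|b\|=1}\|H(b)\|>0$.
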